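# How Far Can Supervision Move a Singular Value Decomposition?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supervised singular value decomposition (SupSVD) fits a low rank structure to a data matrix by maximum likelihood, with guidance from auxiliary variables. We ask what the fit can be when those variables are arbitrary, and possibly computed from the data. We prove that the residual sum of squares off the fitted subspace never exceeds four times that of the ordinary SVD, and we find the best constant for every dimension and rank. We also bound each residual singular value and give a sharp formula for the largest possible rotation of the loadings. Under an eigenvalue gap, we describe exactly which subspaces some supervision can produce. None of these results assumes that the model is correct. In the spiked covariance model they give the signal strength at which supervision stops being able to erase a principal component.

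*Keywords:* Eckart–Young theorem; Low rank approximation; Model misspecification; Principal angles; SupSVD.

# 1 Introduction

The truncated singular value decomposition (SVD) comes with a guarantee that holds for every data set: no approximation of the same rank leaves a smaller residual (Eckart and Young, 1936; Mirsky, 1960). Supervised methods give up this optimality in exchange for components related to other variables. The loss can be large. In reduced rank regression (RRR), an unfortunate choice of predictors can discard almost all of the variation in the data.

Li, Yang, Shen and Nobel (2014) proposed the SupSVD as a compromise. It is meant to take guidance from the auxiliary variables and still retain structure unrelated to them. For an $n\times p$ data matrix $X$ and an $n\times q$ supervision matrix $Y$, the rank $r$ model is

$$X=UV^T+E,\qquad U=YB+F. \tag{1}$$

Here $V^TV=I_r$, the rows of $F$ are $\mathcal N(0,\Sigma_f)$, and the entries of $E$ are $\mathcal N(0,\tau)$, all independently. In the motivating examples of that paper, supervision visibly changes the components, yet the explained variance hardly falls.

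We ask whether this must happen. *If $X$ is fixed and $Y$ ranges over all matrices, which fits can the SupSVD return?* The question matters in practice because the analyst chooses $Y$, often after seeing $X$. Sometimes $Y$ is derived from the same measurements. The breast cancer subtypes that Li et al. use to supervise gene expression data, for example, are themselves assigned from expression profiles (Parker et al., 2009).

Our first answer is that, for every $X$ and $Y$, the maximum likelihood loadings satisfy

$$\|X-X\widehat V\widehat V^T\|_F^2\le\kappa\min_{\operatorname{rank}Z\le r}\|X-Z\|_F^2,$$

where

$$\kappa=\frac{\xi^{-\xi/(1-\xi)}}{1-\xi},\qquad \xi=\min\Big(\frac rp,\frac12\Big). \tag{2}$$

The constant is best possible for each $(p,r)$. It increases from $1$ to $4$ as $\xi$ goes from $0$ to $1/2$. Our other results say which components can be left out, how far the loadings can turn, and which subspaces can occur.

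The asymptotic theory of Li et al. (2014) treats a correctly specified model of fixed dimension. For related joint factor models, several authors have observed that the likelihood favors high variance directions over those relevant to the auxiliary variables; see Hahn et al. (2013), Xu et al. (2021), Talbot et al. (2024) and Palmer and Dunson (2025). Closest to our question, Etievant and Viallon (2020) show that the weights in a probabilistic partial least squares model are principal directions when that model is true. They find by simulation that the estimates stay near principal directions when it is false. Ritchie et al. (2020) trade explained variance against prediction through a tuning parameter. We know of no earlier bound on a supervised likelihood fit that holds for all data and all supervision.

Section 2 develops the likelihood comparisons that we need, and Section 3 states the main theorems. Section 4 applies them to the spiked covariance model, Section 5 evaluates the formulas, and Section 6 discusses their scope. All proofs are in the Supplement.

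# 2 The SupSVD Likelihood

Throughout, $X$ and $Y$ are column-centered, $Y$ has full column rank, and $1\le r<\operatorname{rank}X$. We allow $p>n$. We also allow $\Sigma_f$ to be singular, so that the model contains RRR and the likelihood attains its maximum.

Let $S=X^TX/n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $e_1,\dots,e_p$. The SVD loadings are $V_0=(e_1,\dots,e_r)$. For a loading matrix $V$ put $P=VV^T$ and $Q=I-P$, and define $P_0,Q_0,P',Q'$ likewise from $V_0$ and $V'$. We measure $V$ in three ways:

- its residual variance $R(V)=\operatorname{tr}(QS)$, whose minimum is $R_0=R(V_0)>0$;
- the eigenvalues $\nu_1\ge\dots\ge\nu_{p-r}$ of $S$ compressed to $\operatorname{col}(V)^\perp$;
- the largest principal angle $\Theta(V)$ between $\operatorname{col}(V)$ and $\operatorname{col}(V_0)$.

## 2.1 A Profile Form of the Likelihood

For $\theta=(B,V,\Sigma_f,\tau)$ with log likelihood $\mathcal L(\theta)$, put $D(\theta)=-2\mathcal L(\theta)/n-p\log2\pi$. Let $D(V,\tau)$ be its minimum over $B$ and $\Sigma_f$. A maximum likelihood estimate (MLE) is any global minimizer of $D(\theta)$. For $a\ge0$ define

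$$g_\tau(a)=\sup_{t>0}\big\{(1-e^{-t/\tau})a-t\big\}=\begin{cases}a-\tau-\tau\log(a/\tau),&a\ge\tau,\\ 0,&a\le\tau.\end{cases} \tag{3}$$

This function is convex and nondecreasing in $a$, is nonincreasing in $\tau$, and lies between $0$ and $a$. It acts on symmetric matrices through their eigenvalues.

**Proposition 1** *Let $C=X^TY(Y^TY)^{-1}Y^TX/n$. An MLE exists, and*

$$D(V,\tau)=p\log\tau+\frac{\operatorname{tr}S-G_\tau(V)}{\tau},\qquad G_\tau(V)=\operatorname{tr}(V^TCV)+\operatorname{tr}g_\tau\big(V^T(S-C)V\big). \tag{4}$$

*If $S$ and $C$ are diagonal and $M_\tau=C+g_\tau(S-C)$, then $G_\tau(V)\le\operatorname{tr}(V^TM_\tau V)$, with equality when $\operatorname{col}(V)$ is a coordinate subspace.*

This is a routine calculation, of the kind made by Tipping and Bishop (1999) and Cook et al. (2010). We use it to construct extremal examples.

## 2.2 Comparisons between Fits

For the upper bounds we remove $Y$ from the problem. Fix $\theta$ and choose $i$ uniformly from $\{1,\dots,n\}$. Let $x$ be the $i$th row of $X$. Let $u$ be the $i$th row of a draw from the conditional law of $U$ given $X$ under $\theta$. We treat both as column vectors and write $\mathbb E$ for expectation over this experiment. Put

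$$\Gamma=V\,\mathbb E(uu^T)\,V^T,\qquad A=\mathbb E(x-Vu)(x-Vu)^T.$$

The SupSVD scores $\widehat U$ are the conditional mean of $U$, so

$$(X-\widehat UV^T)^T(X-\widehat UV^T)/n\preceq A. \tag{5}$$

**Proposition 2** *Let $V'$ be a loading matrix, and let $W$ be a $p\times r$ matrix with columns in $\operatorname{col}(V')$. Let $\Sigma'=V'\Phi V'^T+\tau'I$ with $\Phi\succeq0$ and $\tau'>0$. Then*

$$D(V',\tau')-D(\theta)\le\log\det(\Sigma'/\tau)+\mathbb E(x-Wu)^T\Sigma'^{-1}(x-Wu)-\operatorname{tr}(A)/\tau. \tag{6}$$

This is the EM inequality of Dempster et al. (1977) in an expanded parametrization, in the spirit of Liu et al. (1998). The noise is given extra variance inside the new subspace, which $\Sigma_f$ then absorbs. At an MLE the right side of (6) cannot be negative, and this has the following consequences.

**Proposition 3** *Let $\theta$ be an MLE. Then $\mathbb E(x-Vu)u^T=0$, $S=\Gamma+A$ and $\operatorname{tr}A=p\tau$. For every loading matrix $V'$ and every unit vector $v'\in\operatorname{col}(V')$,*

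$$g_\tau(v'^TAv')\le\operatorname{tr}(Q'\Gamma). \tag{7}$$

*In particular, $V^TAV\preceq\tau I$ and $R(V)/p\le\tau\le R(V)/(p-r)$.*

# 3 The Reach of Supervision

## 3.1 The Residual Sum of Squares

Let $D_0=\min_\tau D(V_0,\tau)$ be the value of the best fit that uses the SVD loadings.

**Theorem 1** *For any $X$, $Y$ and $\theta$, put $\Delta=\max\{0,D(\theta)-D_0\}$. With $\kappa$ as in (2),*

$$R(V)\le\kappa\,e^{\Delta/(p-r)}R_0. \tag{8}$$

*If $r\le p/2$, the same bound holds for $\operatorname{tr}A$, and hence for $\|X-\widehat UV^T\|_F^2/n$.*

*In particular, every MLE has $R(\widehat V)\le\kappa R_0$. Conversely, for every $r<p<n$ and $1<\lambda<\kappa$, there are $X$ and $Y$ for which every MLE has $R(\widehat V)\ge\lambda R_0$.*

Inequality (8) does not require global optimization. Suppose that a likelihood-increasing algorithm, such as the EMS algorithm of Li et al. (2014), starts from the fit that attains $D_0$. Then every iterate has $\Delta=0$.

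## 3.2 The Omitted Components

A bound on the total residual could still allow one important component to be lost. The next result controls the components one at a time.

**Theorem 2** *Every MLE satisfies*

$$g_{\widehat\tau}(\nu_j)\le\lambda_{r+j}\le\nu_j,\qquad j=1,\dots,p-r. \tag{9}$$

*If $r\le p/2$, then also $\widehat\tau\le2\lambda_{r+1}$ and $\nu_1\le5\lambda_{r+1}$.*

*The first inequality in (9) is sharp. Whenever $g_1(\lambda)\ge1$, there is a sequence of examples with $\widehat\tau\to1$, $\nu_j=\lambda$ and $\lambda_{r+j}\to g_1(\lambda)$ for all $j\le r$.*

Thus an omitted variance $\nu_j\ge\widehat\tau$ exceeds its SVD counterpart by at most $\widehat\tau\{1+\log(\nu_j/\widehat\tau)\}$. A guarantee for low rank recovery follows.

**Corollary 1** *Let $r\le p/2$, and suppose $X=X_*+E$ with $\operatorname{rank}X_*\le r$. For every $Y$, every MLE satisfies*

$$\|\widehat U\widehat V^T-X_*\|_F^2\le27\,r\,\|E\|_2^2 .$$

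For Gaussian noise of variance $\sigma^2$, the right side has expectation $O(\sigma^2r(n+p))$. This is the minimax order over rank $r$ signals (Candès and Plan, 2011). The SupSVD keeps that rate for any number of supervision variables, even if they depend on the noise.

## 3.3 The Rotation of the Loadings

For $a>b>0$ and $\tau>0$, let $h_*$ be the smallest $h\in[b,a]$ such that

$$\frac{(a-h-t)(h+t-b)}{h+t}\le\frac{t}{e^{t/\tau}-1}\quad\text{for all }t>0. \tag{10}$$

It exists because the condition is closed and holds at $h=a$. Define

$$\Psi(a,b,\tau)=\frac{b\,(a-h_*)}{h_*\,(a-b)}.$$

**Proposition 4** *The function $\Psi$ is continuous, takes values in $(0,1]$, and is nondecreasing in $\tau$. It equals $1$ if and only if $g_\tau(a)\le b$. If $a+b-\tau\ge3\sqrt{ab/2}$, then $h_*$ is the larger root of $h^2-(a+b-\tau)h+ab=0$, and*

$$\Psi(a,b,\tau)=\frac{b\,\tau}{(a-b)(h_*-b)}. \tag{11}$$

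**Theorem 3** *Suppose $\lambda_r>\lambda_{r+1}$.*

*(a) For every $Y$, every MLE satisfies $\sin^2\Theta(\widehat V)\le\Psi(\lambda_r,\lambda_{r+1},\widehat\tau)$.*

*(b) There is a $Y$, consisting of $r$ linear combinations of the columns of $X$, for which some MLE has $\sin^2\Theta(\widehat V)=\Psi(\lambda_r,\lambda_{r+1},R_0/p)$.*

Let $\Theta_{\max}$ be the supremum of $\Theta(\widehat V)$ over all $Y$ and all MLEs. For $r\le p/2$, Theorem 1 and Proposition 3 give $\widehat\tau\le\kappa R_0/p$. Therefore

$$\Psi(\lambda_r,\lambda_{r+1},R_0/p)\le\sin^2\Theta_{\max}\le\Psi(\lambda_r,\lambda_{r+1},\kappa R_0/p). \tag{12}$$

Both ends depend only on the eigenvalues of $S$, and $\kappa\to1$ as $r/p\to0$. If $\tau$ is held fixed instead of being estimated, the same proof gives the identity $\sin^2\Theta_{\max}=\Psi(\lambda_r,\lambda_{r+1},\tau)$.

## 3.4 The Attainable Subspaces

Call a subspace *attainable* if it is the loading space of an MLE for some $Y$. For invertible $S$, consider the conditions

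$$V^TSV-(V^TS^{-1}V)^{-1}\preceq\frac{R(V)}{p-r}\,I, \tag{13}$$

$$V^TSV\succ5\,\nu_1 I. \tag{14}$$

The left side of (13) is the covariance of the fitted values when the retained coordinates $XV$ are regressed on the discarded part $XQ$. So (13) says that the predictable part of any retained coordinate has variance at most the average discarded variance.

**Theorem 4** *Suppose $S$ is invertible, $r\le p/2$ and $n>p+r$.*

*(a) Every attainable subspace satisfies (13).*

*(b) If $V$ satisfies (13) and (14), then $\operatorname{col}(V)$ is the unique maximum likelihood loading space for some $Y$ with $r$ columns.*

*(c) If $\lambda_r\ge10\lambda_{r+1}$, a subspace is attainable if and only if it satisfies (13) and (14).*

# 4 Asymptotic Analysis

Suppose that, before centering, the rows of $X$ are i.i.d. Gaussian. Let their covariance have eigenvalues $\sigma^2(1+\ell_1)\ge\dots\ge\sigma^2(1+\ell_r)$, followed by $p-r$ copies of $\sigma^2$. We keep $r$, $\sigma^2$ and the $\ell_j$ fixed.

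**Corollary 2** *Let $p\to\infty$ and $p/n\to\gamma\in[0,\infty)$, and assume $\ell=\ell_r>\sqrt\gamma$. Put $a=(1+\ell)(1+\gamma/\ell)$ and $b=(1+\sqrt\gamma)^2$. Then*

$$\sin^2\Theta_{\max}\to\Psi(a,b,1)\quad\text{in probability}.$$

*The limit is positive. It is less than $1$ if and only if $a-1-\log a>b$.*

There are thus two thresholds. A component separates from the noise eigenvalues at $\ell=\sqrt\gamma$. Only at a strictly larger $\ell$ does it become impossible for supervision to erase it. The second threshold is about $2.146$ when $\gamma=0$, and about $4.73$ when $\gamma=1$.

When $\gamma=0$ the SVD loading space is consistent, so the same limit applies to the worst angle from the true subspace. Supervision computed from the data can therefore destroy consistency at every fixed signal strength. By (11), the limiting error it can cause is asymptotic to $1/\ell$ radians as $\ell\to\infty$.

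# 5 Numerical Examples

**Example 1:** The breast cancer analysis of Li et al. (2014) has $(p,r)=(645,3)$, which gives $\kappa\approx1.030$. No assignment of subtypes, and no other supervision, could raise the residual sum of squares of the MLE more than $3.1\%$ above that of the SVD. Their call center analysis has $(p,r)=(68,4)$, which gives $\kappa\approx1.268$. Neither bound requires access to the data.

**Example 2:** Table 1 evaluates the limit in Corollary 2 for $\gamma=0$, using Proposition 4.

| $\ell$ | $\le2.146$ | $3.5$ | $5$ | $9$ | $19$ |
|---|---|---|---|---|---|
| Limit of $\Theta_{\max}$ | $90^\circ$ | $22.2^\circ$ | $13.4^\circ$ | $6.8^\circ$ | $3.1^\circ$ |

Table 1: The largest rotation that supervision can cause when $p\to\infty$ and $p/n\to0$.

# 6 Discussion

The SupSVD retains the dominant structure of $X$ under any supervision, in the precise senses given by Theorems 1–3. The same theorems limit its usefulness. A direction that is perfectly related to $Y$ cannot displace a component of much larger variance.

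The upper bounds use the regression on $Y$ only through Proposition 2. The proof of that proposition needs only that the family of laws for $U$ be closed under $U\mapsto UJ^T+F'$. Here $J$ is any $r\times r$ matrix, and $F'$ is independent of $U$ with i.i.d. $\mathcal N(0,\Phi)$ rows. Hence (8), (9), Corollary 1 and Theorem 3(a) hold for every such family, with the statements about MLEs applying whenever one exists. Examples are Gaussian mixture scores and i.i.d. scores with an unrestricted distribution.

The constants $5$, $10$ and $27$ have not been optimized. Theorems 2–4 concern global maximizers, and we make no such claims for other stationary points. We have not described the whole attainable set without an eigenvalue gap. Our extremal supervisions are real-valued, and a small number of class labels may have a smaller reach.

# References

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97:1382–1408.

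Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57:2342–2359.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–1010.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218.

Etievant, L. and Viallon, V. (2020). On some limitations of probabilistic models for dimension-reduction. arXiv:2005.09498.

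Hahn, P. R., Carvalho, C. M., and Mukherjee, S. (2013). Partial factor modeling: predictor-dependent shrinkage for linear regression. *Journal of the American Statistical Association*, 108:999–1008.

Li, G., Yang, D., Shen, H., and Nobel, A. B. (2014). Supervised singular value decomposition and its asymptotic properties. Manuscript. A later version appeared in *Journal of Multivariate Analysis*, 146:7–17 (2016).

Liu, C., Rubin, D. B., and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, 85:755–770.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59.

Palmer, G. and Dunson, D. B. (2025). Targeted empirical Bayes for more supervised joint factor analysis. arXiv:2505.11351.

Parker, J. S., et al. (2009). Supervised risk predictor of breast cancer based on intrinsic subtypes. *Journal of Clinical Oncology*, 27:1160–1167.

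Ritchie, A., Balzano, L., Kessler, D., Sripada, C. S., and Scott, C. (2020). Supervised PCA: a multiobjective approach. arXiv:2011.05309.

Talbot, A., Keller, C. J., Carlson, D. E., and Kotlar, A. V. (2024). Generative principal component regression via variational inference. arXiv:2409.02327.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B*, 61:611–622.

Xu, S., Vaughan, J., Chen, J., Sudjianto, A., and Nair, V. (2021). Supervised linear dimension-reduction methods: review, extensions, and comparisons. arXiv:2109.04244.

# Supplement: Proofs

## A Proof of Proposition 1

With $\Omega=\Sigma_f+\tau I$,

$$D(\theta)=(p-r)\log\tau+\frac{R(V)}\tau+\log\det\Omega+\frac1n\operatorname{tr}\{\Omega^{-1}(XV-YB)^T(XV-YB)\}.$$

Least squares is optimal for $B$. It turns the last term into $\operatorname{tr}(\Omega^{-1}H)$, where $H=V^T(S-C)V$.

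The minimum of $\log\omega+a/\omega$ over $\omega\ge\tau$ is $\log\tau+\{a-g_\tau(a)\}/\tau$. Apply this with $a=o_j^THo_j$, where the $o_j$ are orthonormal eigenvectors of $\Omega$. Jensen's inequality gives $\sum_jg_\tau(o_j^THo_j)\le\operatorname{tr}g_\tau(H)$, with equality when the $o_j$ diagonalize $H$. This proves (4).

The function $D(V,\tau)$ is continuous and at least $p\log\tau+R_0/\tau$, so it has a minimum. Finally, Jensen's inequality gives $\operatorname{tr}g_\tau(H)\le\operatorname{tr}\{V^Tg_\tau(S-C)V\}$, with equality when $\operatorname{col}(V)$ is invariant under $S-C$. ∎

## B Proofs of Propositions 2 and 3

**Proposition 2.** Write $W=V'J$. Keep the law of $U$ under $\theta$, and given $U$ let the rows $x_i$ be independent $\mathcal N(Wu_i,\Sigma')$. The resulting law of $X$ is model (1) with

$$\theta'=(BJ^T,\ V',\ J\Sigma_fJ^T+\Phi,\ \tau').$$

Writing $\varphi$ for the Gaussian density, we have

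$$e^{\mathcal L(\theta')-\mathcal L(\theta)}=\mathrm E_\theta\left[\left.\prod_{i=1}^n\frac{\varphi(x_i;Wu_i,\Sigma')}{\varphi(x_i;Vu_i,\tau I)}\,\right|X\right].$$

Take logarithms, apply Jensen's inequality, and use $D(V',\tau')\le D(\theta')$. ∎

**Proposition 3.** The right side of (6) is nonnegative for every admissible choice.

Take $\Sigma'=\tau I$. Every $p\times r$ matrix $W$ is admissible for some $V'$, so $W=V$ minimizes $\mathbb E|x-Wu|^2$. The normal equations give $\mathbb E(x-Vu)u^T=0$, and hence $S=\Gamma+A$.

Next take $W=V$ and $\Sigma'=\tau'I$. Then $\tau'=\tau$ minimizes $p\log\tau'+\operatorname{tr}(A)/\tau'$, so $\operatorname{tr}A=p\tau$.

For (7) we may assume $a=v'^TAv'>\tau$. Take $W=P'V$ and $\Sigma'=\tau I+(a-\tau)v'v'^T$. The vector $x-Wu=(x-Vu)+Q'Vu$ has second moment $A+Q'\Gamma Q'$, and $Q'v'=0$. The right side of (6) is therefore

$$\log\frac a\tau+1-\frac a\tau+\frac{\operatorname{tr}(Q'\Gamma)}\tau=\frac{\operatorname{tr}(Q'\Gamma)-g_\tau(a)}\tau .$$

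This proves (7). The choice $V'=V$ gives $V^TAV\preceq\tau I$. The bounds on $\tau$ follow from $p\tau=\operatorname{tr}(V^TAV)+R(V)$. ∎

## C Proof of Theorem 1

Let $k=\min(r,p-r)$, so that $k/(p-r)=\xi/(1-\xi)$.

**The bound.** The intersection of $\operatorname{col}(V)$ and $\operatorname{col}(V_0)$ has dimension at least $\max(0,2r-p)=r-k$. Let $P_L$ project onto an $(r-k)$-dimensional subspace of it. Then $P_1=P_0-P_L$ is a projection of rank $k$. Put

$$R_+=\operatorname{tr}\{(I-P_L)A\}\ge\operatorname{tr}(QA)=R(V).$$

When $r\le p/2$ we have $R_+=\operatorname{tr}A$. So it suffices to bound $R_+$.

If $R_+\le R_0/(1-\xi)$ we are done, because $1/(1-\xi)\le\kappa$. Otherwise $\beta=R_0/\{(1-\xi)R_+\}$ is less than $1$, and Proposition 2 applies with

$$V'=V_0,\qquad W=P_0V,\qquad\Sigma'=\tau(P_L+\xi^{-1}P_1+\beta Q_0).$$

Since $x-Wu=P_0(x-Vu)+Q_0x$, it gives

$$D_0-D(\theta)\le-k\log\xi+(p-r)\log\beta+\frac{\xi\operatorname{tr}(P_1A)+R_0/\beta-R_+}{\tau}.$$

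The last term is nonpositive, because $\operatorname{tr}(P_1A)\le R_+$ and $R_0/\beta=(1-\xi)R_+$. The first two terms sum to $(p-r)\log(\kappa R_0/R_+)$. Rearranging proves the bound.

**Sharpness.** Choose $X$ with $S=\operatorname{diag}(\lambda I_r,I_k,0)$, where the last block may be empty. Let $Y$ consist of the $k$ columns of $X$ in the second block. Then $R_0=k$, $C=\operatorname{diag}(0,I_k,0)$ and $M_\tau=\operatorname{diag}(g_\tau(\lambda)I_r,I_k,0)$.

Dropping the constraint $\Omega\succeq\tau I$ in Section A shows that

$$D_0\ge r\log\lambda+(p-r)\log\frac k{p-r}+p.$$

Let $V_1$ span the second block and $r-k$ coordinates of the first. By (4),

$$D(V_1,\xi\lambda)=(r-k)\log\lambda+(p-r+k)\log(\xi\lambda)+p.$$

Subtracting gives $D(V_1,\xi\lambda)-D_0\le(p-r)\log(\lambda/\kappa)<0$. So $V_0$ is not the loading matrix of an MLE.

By Proposition 1, any MLE $\widehat V$ maximizes $\operatorname{tr}(V^TM_{\widehat\tau}V)$. If $g_{\widehat\tau}(\lambda)\ge1$, then $V_0$ would fit equally well, which we have excluded. Hence $g_{\widehat\tau}(\lambda)<1$, and $\operatorname{col}(\widehat V)$ contains the second block. Its other $r-k$ dimensions explain variance at most $(r-k)\lambda$. Therefore $R(\widehat V)\ge k\lambda=\lambda R_0$. ∎

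## D Proofs of Theorem 2 and Corollary 1

We omit hats on the parameters.

**A planar inequality.** Let $v\in\operatorname{col}(V)$ and $z\perp\operatorname{col}(V)$ be unit vectors. Put $\nu=z^TSz=z^TAz$ and $g=g_\tau(\nu)$. We claim that the compression of $S$ to the span of $v$ and $z$ is at least $gI$.

We may assume $\nu>\tau$. Put $h=v^T\Gamma v$, $\rho=v^TAz/\sqrt\nu$ and $d=(\rho,\sqrt\nu)^T$. In the basis $(v,z)$, the compression of $\Gamma$ is $\operatorname{diag}(h,0)$. That of $A$ is at least $dd^T$, by the Cauchy–Schwarz inequality.

For $c^2+s^2=1$, form $V'$ by replacing $v$ with $v'=cv+sz$ in an orthonormal basis of $\operatorname{col}(V)$. Then $\operatorname{tr}(Q'\Gamma)=s^2h$. Use (7) and (3) with $t=\tau\log(\nu/\tau)$ and $w=1-e^{-t/\tau}$. As $(c,s)$ is arbitrary,

$$w\,dd^T\preceq\operatorname{diag}(t,\ t+h).$$

Equivalently, $w\rho^2/t+w\nu/(t+h)\le1$. Since $w\nu=g+t$, this reads

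$$\frac{w\rho^2}t\le\frac{h-g}{t+h}.$$

In particular $h\ge g$. Also $t/w=t+t/(e^{t/\tau}-1)\le t+\tau=\nu-g$. Therefore

$$\rho^2g\le(h-g)\,\frac tw\,\frac g{t+h}\le(h-g)(\nu-g).$$

The matrix $\operatorname{diag}(h,0)+dd^T-gI$ has nonnegative diagonal entries and determinant $(h-g)(\nu-g)-\rho^2g\ge0$. The claim follows.

**The bounds.** Adjoin to $\operatorname{col}(V)$ the eigenvectors belonging to $\nu_1,\dots,\nu_j$. Each vector in the resulting $(r+j)$-dimensional space lies in a plane as above with $\nu\ge\nu_j$. The Courant–Fischer theorem gives $\lambda_{r+j}\ge g_\tau(\nu_j)$. Cauchy interlacing gives $\lambda_{r+j}\le\nu_j$.

If $r\le p/2$, put $m=(1-\xi)/\xi\ge1$. By Theorem 1 and Proposition 3,

$$\tau\le\kappa R_0/p\le\kappa(1-\xi)\lambda_{r+1}=(1+m)^{1/m}\lambda_{r+1}\le2\lambda_{r+1}.$$

Since $g_2(5)=3-2\log(5/2)>1$, scaling and the monotonicity of $g$ in both arguments give $\nu_1\le5\lambda_{r+1}$.

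**Sharpness.** Fix $\mu\in(g_1(\lambda),\lambda)$. Take $S=\operatorname{diag}(\lambda I_r,\mu I_r,I_{p-2r})$, and let $Y$ be the second block of columns of $X$. Since $R_0\le p\tau\le\operatorname{tr}S$, we have $\tau\to1$ as $p\to\infty$. For large $p$ the second block of $M_\tau$ is strictly the largest, so Proposition 1 shows that it is the loading space. Then $\nu_j=\lambda$ and $\lambda_{r+j}=\mu$ for $j\le r$. Now let $\mu$ decrease to $g_1(\lambda)$. ∎

**Corollary 1.** Since $A\succeq0$,

$$\|A\|_2\le\|PAP\|_2+\|QAQ\|_2\le\tau+\nu_1\le7\lambda_{r+1}.$$

Also $n\lambda_{r+1}\le\|E\|_2^2$. By (5), $\|\widehat UV^T-X_*\|_2\le(1+\sqrt7)\|E\|_2$. This difference has rank at most $2r$, and $2(1+\sqrt7)^2<27$. ∎

## E Proof of Proposition 4

Write (10) as $\phi(h+t)\le\chi(t)$, where

$$\phi(\zeta)=a+b-\zeta-ab/\zeta,\qquad\chi(t)=t/(e^{t/\tau}-1),\qquad\chi(0)=\tau.$$

The function $\phi$ is concave. The function $\chi$ is positive, strictly decreasing in $t$, increasing in $\tau$, and at least $\tau-t/2$. Hence $h_*$ is nonincreasing in $\tau$, and $\Psi$ is nondecreasing.

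We have $\phi(\zeta)\le a-\zeta$ on $[b,a]$, and $\phi(\zeta)<0$ for $\zeta>a$. So $h=\max(b,a-\tau)$ satisfies (10). Thus $h_*<a$ and $0<\Psi\le1$.

The map $(a,b,\tau)\mapsto h_*$ is lower semicontinuous because (10) is a closed condition. If $h_*<h<a$, then $\phi(h+t)\le\chi(t+h-h_*)<\chi(t)$ for all $t\ge0$. On the compact interval $0\le t\le a$, this strict inequality survives small changes of $(a,b,\tau)$. For $t>a$ its left side stays negative. So $h_*$ is also upper semicontinuous.

With $w=1-e^{-t/\tau}$, expanding (10) gives the equivalent condition

$$w(a-h)(h-b)\le t\{h+t-w(a+b-h)\}\quad\text{for all }t>0. \tag{15}$$

Now $\Psi=1$ exactly when $h=b$ satisfies (15). That means $wa-t\le b$ for all $t>0$, which by (3) is $g_\tau(a)\le b$.

Finally, suppose $a+b-\tau\ge3\sqrt{ab/2}$, that is, $\phi(\sqrt{2ab})\ge\tau$. The larger solution $h_1$ of $\phi(h_1)=\tau$ then has $h_1^2\ge2ab$, so $\phi'(h_1)\le-1/2$. Concavity gives $\phi(h_1+t)\le\tau-t/2\le\chi(t)$. Any $h<h_1$ violates (10) at $t=h_1-h$. Thus $h_*=h_1$, and (11) follows from $(a-h_1)/h_1=\tau/(h_1-b)$. ∎

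## F Proof of Theorem 3

Put $a=\lambda_r$ and $b=\lambda_{r+1}>0$. Write $\tau$ for the estimated noise variance, and $w=1-e^{-t/\tau}$ for $t>0$.

**Part (a).** We may assume $\Psi<1$. Then $g_\tau(a)>b$, so $a>\tau$.

First, $\Gamma$ has rank $r$. Otherwise, for any unit $v'$ we could choose $V'$ whose span contains both $v'$ and $\operatorname{col}(\Gamma)$. Then (7) would give $A\preceq\tau I$, and Weyl's inequality would give $\lambda_r\le\tau$.

Let $\mathcal H$ be the span of the coordinates of $x$ and $u$, with inner product $\langle f,f'\rangle=\mathbb E(ff')$. Define $\mathcal X:\mathbb R^p\to\mathcal H$ by $\mathcal Xv=v^Tx$. Let $\mathcal U$ be the $r$-dimensional span of the coordinates of $u$, and let $\Pi$ be the orthogonal projection onto it. Proposition 3 gives $\Pi\mathcal Xv=v^TVu$. Hence

$$S=\mathcal X^*\mathcal X,\qquad\Gamma=\mathcal X^*\Pi\mathcal X,\qquad A=\mathcal X^*(I-\Pi)\mathcal X,\qquad\operatorname{col}(V)=\mathcal X^*\mathcal U.$$

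Let $\mathcal U_0=\mathcal X\operatorname{col}(V_0)$. The map $\mathcal X^*$ sends $\mathcal U_0$ into $\operatorname{col}(V_0)$, multiplying lengths by at least $\sqrt a$. It sends $\mathcal U_0^\perp$ into $\operatorname{col}(V_0)^\perp$, multiplying lengths by at most $\sqrt b$. So if $\alpha$ is the largest principal angle between $\mathcal U$ and $\mathcal U_0$, and $\alpha<\pi/2$, then

$$\tan^2\Theta(V)\le(b/a)\tan^2\alpha. \tag{16}$$

It remains to bound $\alpha$, which we may assume positive. We pass to a plane of principal vectors, a device from Davis and Kahan (1970). Put $c=\cos\alpha$ and $s=\sin\alpha$. There are unit vectors $f_1\in\mathcal U_0$ and $f_2\perp\mathcal U_0$ such that

$$cf_1+sf_2\in\mathcal U,\qquad sf_1-cf_2\perp\mathcal U.$$

Let $d$ and $d'$ be the images of these two vectors under $\mathcal X^*$. Then $\Gamma-dd^T$ has rank at most $r-1$, and $A\succeq d'd'^T$.

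Given a unit vector $v'$, choose $V'$ whose span contains $v'$ and $\operatorname{col}(\Gamma-dd^T)$. Then $\operatorname{tr}(Q'\Gamma)=|Q'd|^2\le|d|^2-(d^Tv')^2$. By (7) and (3),

$$dd^T+w\,d'd'^T\preceq(|d|^2+t)I\quad\text{for all }t>0.$$

The left side has the same largest eigenvalue as the Gram matrix of $d$ and $\sqrt w\,d'$. So this is equivalent to

$$w(d^Td')^2\le t\big(|d|^2+t-w|d'|^2\big)\quad\text{for all }t>0. \tag{17}$$

The vectors $\mathcal X^*f_1$ and $\mathcal X^*f_2$ are orthogonal. Write their squared lengths as $\beta+\delta$ and $\beta$, so that $\beta\le b$ and $\delta\ge a-b$. Then (17) becomes

$$t\{t+(1-w)\beta+\delta(c^2-ws^2)\}-w\delta^2s^2c^2\ge0.$$

The left side is increasing in $\beta$, concave in $\delta$, and positive at $\delta=0$. The inequality therefore persists when $(\beta,\delta)$ is replaced by $(b,a-b)$. It is then (15) with $h=b+(a-b)c^2$.

Thus $h\ge h_*>b$, and

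$$\tan^2\alpha=\frac{a-h}{h-b}\le\frac{a-h_*}{h_*-b}.$$

Combining this with (16),

$$\sin^2\Theta(V)\le\frac{b(a-h_*)}{b(a-h_*)+a(h_*-b)}=\Psi(a,b,\tau).$$

**Part (b).** Let $h$ be the value of $h_*$ at $(a,b,R_0/p)$. Choose $c,s\ge0$ with $c^2+s^2=1$ and $ac^2+bs^2=h$. Set

$$Y=X\big(e_1,\dots,e_{r-1},\ c\,e_r/\sqrt a+s\,e_{r+1}/\sqrt b\big).$$

With $d=c\sqrt a\,e_r+s\sqrt b\,e_{r+1}$ and $d'=s\sqrt a\,e_r-c\sqrt b\,e_{r+1}$, we have $|d|^2=h$ and

$$C=\sum_{j<r}\lambda_je_je_j^T+dd^T,\qquad S-C=d'd'^T+\sum_{j>r+1}\lambda_je_je_j^T.$$

Let $\tau$ be the noise variance of an MLE for this $Y$. Since $\tau\ge R_0/p$, conditions (10) and (15) hold for $h$ at $\tau$. For the present $d$ and $d'$, (15) is (17). Also $\lambda_j\le h$ for $j>r+1$. Together these give $dd^T+w(S-C)\preceq(h+t)I$ for all $t>0$.

By (3), every unit vector $v$ then satisfies

$$(d^Tv)^2+g_\tau\big(v^T(S-C)v\big)\le h|v|^2.$$

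The inequality extends to $|v|\le1$ because $g_\tau$ is convex and $g_\tau(0)=0$. Its left side is unchanged if we delete the components of $v$ along $e_1,\dots,e_{r-1}$. So every unit $v$ satisfies

$$v^TCv+g_\tau\big(v^T(S-C)v\big)\le v^TMv,\qquad M=\sum_{j<r}\lambda_je_je_j^T+h\sum_{j\ge r}e_je_j^T.$$

For any $V$, sum this over an orthonormal basis of $\operatorname{col}(V)$ that diagonalizes the compression of $S-C$. We obtain

$$G_\tau(V)\le\operatorname{tr}(V^TMV)\le\sum_{j<r}\lambda_j+h=\operatorname{tr}C.$$

The matrix $V=(e_1,\dots,e_{r-1},d/\sqrt h)$ attains this bound. By (4) it is the loading matrix of an MLE. Its angle satisfies $\sin^2\Theta(V)=bs^2/h=\Psi(a,b,R_0/p)$. ∎

## G Proof of Theorem 4

Put $J=V^TS^{-1}V$ and $\nu=\nu_1$.

**Part (a).** At an MLE write $\Gamma=VKV^T$. Multiply $\Gamma\preceq S$ by $S^{-1}V$ on the right and by its transpose on the left. This gives $JKJ\preceq J$, so $K\preceq J^{-1}$. By Proposition 3,

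$$V^TSV-J^{-1}\preceq V^TSV-K=V^TAV\preceq\tau I\preceq\frac{R(V)}{p-r}I.$$

**Part (b).** Rescale $X$ so that $R(V)=p-r$. Then $\nu\ge1$. Put $K=V^TSV-I$. Conditions (13) and (14) give $4\nu I\prec K\preceq J^{-1}$, so $K-KJK\succeq0$.

Since $n>p+r$, there is a centered $n\times r$ matrix $Z$ with $X^TZ=0$ and $Z^TZ/n=K-KJK$. Set

$$Y=XS^{-1}VK+Z.$$

Then $Y^TY/n=K$ and $X^TY/n=VK$. Hence $C=VKV^T$, $V^T(S-C)V=I$ and $\operatorname{tr}(S-C)=p$. By (4), $D(V,1)=p$.

Consider any competitor $(V',1/\omega)$. Choose the columns $v_j'$ of $V'$ to diagonalize $V'^T(S-C)V'$, with eigenvalues $a_j$. Put $\psi(\omega)=\omega-1-\log\omega\ge0$. By (4),

$$D(V',1/\omega)-p=p\,\psi(\omega)+\omega\operatorname{tr}(Q'C)-\sum_{j=1}^rg_1(\omega a_j). \tag{18}$$

Let $\epsilon_j=\sqrt\nu\,|Qv_j'|$. The triangle inequality for the seminorm defined by $S-C$ gives $a_j\le(1+\epsilon_j)^2$. With $L=\lambda_{\min}(K)/\nu>4$, we also have

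$$\operatorname{tr}(Q'C)\ge L\nu\operatorname{tr}(Q'P)=L\nu\operatorname{tr}(QP')=L\sum_j\epsilon_j^2.$$

We next show that, for $\omega>0$ and $\epsilon\ge0$,

$$g_1\big(\omega(1+\epsilon)^2\big)\le2\psi(\omega)+4\omega\epsilon^2. \tag{19}$$

For $\omega\ge1$, the bound $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$ shows that the left side is at most $\psi(\omega)+2\epsilon(\omega-1)+(\omega+1)\epsilon^2$. Moreover,

$$2\epsilon(\omega-1)\le\frac{(\omega-1)^2}{2\omega}+2\omega\epsilon^2\le\psi(\omega)+2\omega\epsilon^2.$$

This gives (19) for $\omega\ge1$. For $\omega<1$, use $g_1(\omega a)\le\omega g_1(a)$ and the case $\omega=1$.

Substituting these bounds into (18) yields

$$D(V',1/\omega)-p\ge(p-2r)\psi(\omega)+(L-4)\,\omega\sum_j\epsilon_j^2.$$

The right side is nonnegative, and it is positive unless $\operatorname{col}(V')=\operatorname{col}(V)$.

**Part (c).** By (a) and (b), it suffices to show that every MLE satisfies (14). Rescale so that $\lambda_{r+1}=1$. Theorem 2 gives $\tau\le2$ and $1\le\nu\le5$. Let $m=\lambda_{\min}(V^TSV)$. Weyl's inequality applied to $XX^T=XPX^T+XQX^T$ gives $m\ge\lambda_r-\nu\ge10-\nu$.

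Let $z\perp\operatorname{col}(V)$ be a unit vector with $z^TSz=\nu$. The span of $\operatorname{col}(V)$ and $z$ has dimension $r+1$, so it contains a vector with Rayleigh quotient at most $1$. Thus $S-I$ fails to be positive definite on the span of $z$ and some unit $v\in\operatorname{col}(V)$. Since $v^TSv\ge m>1$, its determinant on that plane is nonpositive. Therefore

$$(9-\nu)(\nu-1)\le(v^TSz)^2=(v^TAz)^2\le\tau\nu\le2\nu.$$

So $\nu^2-8\nu+9\ge0$. Together with $\nu\le5$, this forces $\nu\le4-\sqrt7<5/3$. Hence $m\ge10-\nu>5\nu$. ∎

## H Proof of Corollary 2

The matrix $nS$ is Wishart with $n-1$ degrees of freedom. For $\gamma>0$ and $\ell_r>\sqrt\gamma$, Baik and Silverstein (2006) prove that $\lambda_r\to\sigma^2a$ and $\lambda_{r+1}\to\sigma^2b$. For $\gamma=0$ the same limits hold in probability, because the difference between $S$ and the population covariance tends to zero in operator norm.

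Also $\operatorname{tr}(S)/p\to\sigma^2$, and $\lambda_1$ is bounded in probability. So $R_0/p\to\sigma^2$, while $\kappa\to1$. The function $\Psi$ is continuous and is unchanged when its three arguments are scaled together. Both ends of (12) therefore converge to $\Psi(a,b,1)$. The remaining claims follow from Proposition 4, since $a>1$. ∎
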